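# Convergence of Mirror Descent Inverse Reinforcement Learning via Weighted Averages

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Han et al. on mirror descent inverse reinforcement learning identifies the step sizes under which a policy converges despite noisy estimates of the expert, and gives bounds of order $1/T$. Its proof tracks a Bregman divergence through separate upper and lower recursions. We give a proof that uses neither. In dual coordinates the policy is a weighted average of the estimates, so its error satisfies one exact variance identity, and the step-size criterion and the rate can be read off the weights. We make explicit a sampling hypothesis that the original proof uses and without which the statement is false. A separate argument covers active policy constraints, which the original proof does not treat.

## 1 Introduction

An imitation learner rarely has access to the expert itself. It sees a sequence of estimates, and these may stay noisy however long training runs. Han et al. [1] address this with mirror descent (MD): the policy moves a fraction $\eta_t$ of the way toward the current estimate, in the geometry of a Bregman divergence. Their Theorem 1 says that, under persistent noise, the policy converges exactly when

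$$\lim_{t\to\infty}\eta_t=0\qquad\text{and}\qquad\sum_{t=1}^\infty\eta_t=\infty. \tag{1}$$

It also gives a lower bound of order $1/T$ on the cost, and an $O(1/T)$ rate for $\eta_t=4/(t+1)$.

The proof in [1] adapts the analysis of online MD by Lei and Zhou [2]. Two features make it long: ① upper and lower recursions for the divergence are derived separately, and ② each recursion must then be solved.

In this paper, we avoid both. The cost and the mirror map come from the same convex function, so the update is linear in dual coordinates. The noise then contributes $\sum_t w_t^2\sigma_t^2$ to the mean squared error, where $w_t$ is the weight of the $t$-th estimate and $\sigma_t^2$ is its variance. Table 1 compares the two approaches.

*Table 1: A comparison of the arguments.*

| Claim | Earlier proofs [1, 2] | This paper |
|---|---|---|
| $\eta_t\to0$ is necessary | Length of a dual step | The last weight must vanish |
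| $\sum\eta_t=\infty$ is necessary | Lower recursion | A fixed weight must vanish |
| Eq. (1) is sufficient | Upper recursion, from conjugate duality and cocoercivity | Small weights give small variance |
| Lower bound $c/T$ | Refined lower recursion | Cauchy–Schwarz on the weights |
| Rate $O(1/T)$ | Solving the upper recursion | Every weight is at most $4/T$ |

**Our contributions.**

- We reduce the theorem to one variance identity (Section 4).
- We deduce all of its parts, and we allow the means of the estimates to drift (Theorem 1).
- We extend the theorem to updates that meet the boundary of the policy class (Theorem 2). This extension is not used in the proof of Theorem 1.

## 2 Related Works

**Mirror descent.** The closest work is that of Lei and Zhou [2], who prove criterion (1) and both $1/T$ bounds for general smooth losses with independent samples. They extend a result of Lin and Zhou [3], whose proof exploits the linearity of Euclidean least squares. Upper bounds for stochastic MD under relative strong convexity appear in [4, 5]. The first half of our proof of Theorem 2 is the standard one-step estimate [6] on which such bounds rest.

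**Weighted averages.** The dual averaging formula is known. Le Priol et al. [7] identify stochastic MD for exponential families with a running mean. For steps $1/(n_0+t)$, they compute the error in the quadratic case and transfer the upper bound to smooth potentials. The principle that a weighted average converges exactly when its largest weight vanishes goes back to Jamison, Orey and Pruitt [8] and Pruitt [9]. Up to an index shift, the schedule $4/(t+1)$ is a polynomial-decay average in the sense of Shamir and Zhang [10]. Our contribution is to obtain the whole theorem of [1] from these ideas. No result from these papers is used in the proofs.

## 3 Background

As in the proofs of [1], the state and action spaces $\mathcal S$ and $\mathcal A$ are finite. Fix a discount $\gamma\in(0,1)$ and a class $\Pi=\prod_s\Pi^s$, with each $\Pi^s$ closed in the simplex $\Delta_{\mathcal A}$. Write $\pi^s=\pi(\cdot|s)$. For a convex function $\Omega$, let

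$$D_\Omega(p\|q)=\Omega(p)-\Omega(q)-\langle\nabla\Omega(q),p-q\rangle,\qquad D(\pi\|\pi')=\sum_sD_\Omega(\pi^s\|\pi'^s).$$

Gradients are taken along the simplex, and $\nabla\Omega(\pi)=(\nabla\Omega(\pi^s))_s$. All norms here are equivalent, so we use the Euclidean one.

Given $\pi_1\in\Pi$, random expert estimates $\bar\pi_t$, and deterministic step sizes $\eta_t>0$, the update of [1] is

$$\pi_{t+1}\in\operatorname*{argmin}_{\pi\in\Pi}\ \eta_tD(\pi\|\bar\pi_t)+(1-\eta_t)D(\pi\|\pi_t). \tag{2}$$

Let $\tau_t=(s^{(t)}_i)_{i\ge0}$ be a state trajectory obtained by running $\pi_t$. The estimate $\bar\pi_t$ may depend on $\tau_t$. The cost, and the error relative to a target $\pi_*\in\Pi$, are

$$f_t(\pi,\tau_t)=\sum_{i\ge0}\gamma^iD_\Omega\big(\pi^{s_i}\|\bar\pi_t^{s_i}\big),\qquad R_t=\mathbb E\sum_{i\ge0}\gamma^iD_\Omega\big(\pi_*^{s_i}\|\pi_t^{s_i}\big),$$

where $s_i=s_i^{(t)}$. We use the dual coordinates

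$$y_t=\nabla\Omega(\pi_t),\qquad g_t=\nabla\Omega(\bar\pi_t),\qquad y_*=\nabla\Omega(\pi_*),$$

and the history $\mathcal F_t=\sigma(\pi_1,\bar\pi_1,\dots,\pi_{t-1},\bar\pi_{t-1},\pi_t)$.

**Assumptions.** The following hold throughout.

- **(A1) Regularity.** On a convex set $K\subset\Delta_{\mathcal A}$ containing every $\Pi^s$ and every $\bar\pi_t^s$, the function $\Omega$ is $\omega$-strongly convex and $\nabla\Omega$ is $L$-Lipschitz.
- **(A2) Coverage.** Under each policy in $\Pi$, a trajectory visits every state almost surely.
- **(A3) Positive cost.** $\inf_{\pi\in\Pi}\liminf_t\mathbb E f_t(\pi,\tau_t)>0$.
- **(A4) Sampling.** $\mathbb E[g_t\mid\mathcal F_t]=y_*+b_t$, where the $b_t$ are deterministic and tend to zero.

For policies $p,q\in K^{\mathcal S}$, assumption (A1) gives

$$\tfrac\omega2\|p-q\|^2\le D(p\|q)\le\tfrac L2\|p-q\|^2,\qquad \omega\|p-q\|\le\|\nabla\Omega(p)-\nabla\Omega(q)\|\le L\|p-q\|. \tag{3}$$

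Hence $D(p\|q)\asymp\|\nabla\Omega(p)-\nabla\Omega(q)\|^2$, where $\asymp$ denotes equality up to fixed positive factors. Let $M<\infty$ be the diameter of $\nabla\Omega(K^{\mathcal S})$.

**Relation to the printed statement.** Assumptions (A1)–(A3) are those of [1], where $\pi_*$ is defined by $y_*=\lim_t\mathbb Eg_t$. The printed theorem needs two corrections, both implicit in its proof.

① It omits $\gamma^i$ from $R_T$. The factor is present in Lemma 7 of [1], and without it the sum is generally infinite.

② It places no condition on the dependence between estimates. However, the proof of that lemma discards $\mathbb E\langle g_t-y_*,\pi_t-\pi_*\rangle$, a step justified by conditional unbiasedness. This is the case $b_t=0$ of (A4). Our assumption also admits independent estimates whose dual means merely converge. Appendix B shows that the theorem is false for arbitrary estimates.

## 4 MD as a Weighted Average

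**Dual errors.** Put

$$\xi_t=g_t-y_*-b_t,\qquad\sigma_t^2=\mathbb E\|\xi_t\|^2\le M^2,\qquad a_t=\mathbb E\|y_t-y_*\|^2.$$

The first lemma removes the trajectories from the problem. It holds for all step sizes. The proofs are in Appendix A.

**Lemma 1 (Removing trajectories).** *We have $R_t\asymp a_t$. Moreover, there are $\sigma,c>0$ such that $\sigma_t\ge\sigma$ and $\mathbb Ef_t(\pi_t,\tau_t)\ge c$ for all large $t$.*

**MD update rules.** The gradient of the objective in Eq. (2), evaluated at $\pi_{t+1}$, is

$$\nu_t=y_{t+1}-(1-\eta_t)y_t-\eta_tg_t. \tag{4}$$

We call the updates *stationary* if $\nu_t=0$ for all $t$. This is the MD rule in Eq. (1) of [1], and it is the form of the update analyzed there. Define

$$P_{n,T}=\prod_{k=n}^{T-1}(1-\eta_k),\qquad w_{t,T}=\eta_tP_{t+1,T},$$

with $P_{T,T}=1$. Since $w_{t,T}=P_{t+1,T}-P_{t,T}$, we have

$$P_{n,T}+\sum_{t=n}^{T-1}w_{t,T}=1. \tag{5}$$

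**Lemma 2 (Variance identity).** *For stationary updates and $n<T$,*

$$a_T=\mathbb E\Big\|P_{n,T}(y_n-y_*)+\sum_{t=n}^{T-1}w_{t,T}b_t\Big\|^2+\sum_{t=n}^{T-1}w_{t,T}^2\sigma_t^2. \tag{6}$$

## 5 Convergence Analyses

The equivalence and parts (a) and (b) below make up Theorem 1 of [1]. Part (c), which corresponds to the lower bound in [2], shows that the rate in (b) is sharp.

**Theorem 1 (Step sizes).** *For stationary updates, $R_T\to0$ if and only if Eq. (1) holds. Furthermore:*

*(a) There are $n\in\mathbb N$ and $c>0$ such that $\mathbb Ef_T(\pi_T,\tau_T)\ge c\ge c/(T-n)$ for all $T>n$.*

*(b) If $\eta_t=4/(t+1)$ and $\|b_t\|=O(t^{-1/2})$, in particular if $b_t=0$, then $R_T=O(1/T)$.*

*(c) If $\eta_t\to0$, there are $n\in\mathbb N$ and $c>0$ such that $R_T\ge c/(T-n)$ for all $T>n$.*

A minimizer on the boundary of $\Pi$ need not be stationary. The analysis in [1] does not cover this case, so we treat it separately.

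**Theorem 2 (Active constraints).** *Let $\Pi$ be convex, and do not assume stationarity. Then Eq. (1) implies $R_T\to0$, and parts (a) and (b) hold. Conversely, if $b_t=0$ and the estimates lie in the affine hull of $\Pi$, then $R_T\to0$ implies Eq. (1).*

The condition on the affine hull holds if the estimates belong to $\Pi$, or if $\Pi$ has full dimension. It cannot be dropped: when $\Pi$ is a single point, every schedule converges.

**Regrets.** The rate in (b) concerns the last iterate, and it does not pass to the average regret as [1] suggests. With one state, stationary updates and $b_t=0$, expanding the divergences gives

$$\mathbb E[f_t(\pi_t,\tau_t)-f_t(\pi_*,\tau_t)]=(1-\gamma)^{-1}\mathbb ED(\pi_t\|\pi_*)\asymp R_t.$$

By (c), the expected average regret under vanishing step sizes is at least of order $(\log T)/T$.

## 6 Conclusions and Discussion

Condition (1) says that the learner's weight on every noisy estimate, old or recent, becomes small. Eq. (6) turns this observation into a proof. The argument depends on the cost being the divergence of the mirror map itself, so it does not replace [2] for general losses. We have not settled necessity when active constraints and drifting means occur together.

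## Appendix A: Proofs

### A.1 Proof of Lemma 1

Let $N_t$ be the first time by which $\tau_t$ has visited every state. For any $x:\mathcal S\to[0,\infty)$ and any $k$,

$$\gamma^k\mathbf 1\{N_t\le k\}\sum_sx(s)\le\sum_{i\ge0}\gamma^ix(s_i^{(t)})\le\frac1{1-\gamma}\sum_sx(s). \tag{7}$$

The probability that a policy misses some state up to time $k$ is a polynomial in the policy. By (A2), it decreases to zero as $k\to\infty$. Dini's theorem on the compact set $\Pi$ gives constants $\varepsilon_k\to0$ with $\Pr(N_t>k\mid\pi_t)\le\varepsilon_k$ for all $t$.

Take $x(s)=D_\Omega(\pi_*^s\|\pi_t^s)$ and $k$ with $\varepsilon_k\le1/2$. Conditioning on $\pi_t$ in Eq. (7) and using Eq. (3) gives $R_t\asymp a_t$.

Eqs. (3) and (7) also bound $\mathbb Ef_t(\pi_*,\tau_t)$ by a constant times $\mathbb E\|g_t-y_*\|^2=\sigma_t^2+\|b_t\|^2$. By (A3) and $b_t\to0$, there is $\sigma>0$ with $\sigma_t\ge\sigma$ for all large $t$.

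Finally, $y_t$ is $\mathcal F_t$-measurable, so $\mathbb E\|y_t-g_t\|^2\ge\sigma_t^2$. For large $t$, Eqs. (3) and (7) therefore give

$$\mathbb Ef_t(\pi_t,\tau_t)\ge\frac{\omega\gamma^k}{2L^2}\,\mathbb E\big[\mathbf 1\{N_t\le k\}\|y_t-g_t\|^2\big]\ge\frac{\omega\gamma^k}{2L^2}\,(\sigma^2-M^2\varepsilon_k).$$

The right side is positive for a large fixed $k$. ∎

### A.2 Proof of Lemma 2

Stationarity gives $y_{t+1}-y_*=(1-\eta_t)(y_t-y_*)+\eta_t(b_t+\xi_t)$. Hence

$$y_T-y_*=\Big[P_{n,T}(y_n-y_*)+\sum_{t=n}^{T-1}w_{t,T}b_t\Big]+\sum_{t=n}^{T-1}w_{t,T}\xi_t.$$

The bracket is $\mathcal F_n$-measurable and $\mathbb E[\xi_t\mid\mathcal F_t]=0$, so all cross terms in the expected square vanish. ∎

### A.3 Proof of Theorem 1

Lemma 1 proves (a) and lets us replace $R_T$ by $a_T$ in the other claims.

*Necessity.* Suppose $a_T\to0$. By Eq. (6), $a_T\ge\sigma^2w_{t,T}^2$ for all large $t$ and all $T>t$. Taking $t=T-1$ gives $\eta_{T-1}\to0$. Now fix a large $t$ with $\eta_k<1$ for all $k>t$, and let $T\to\infty$. We get $\prod_{k>t}(1-\eta_k)=0$, so $\sum_k\eta_k=\infty$.

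*Sufficiency.* Given $\varepsilon\in(0,1)$, choose $n$ with $\eta_t\le\varepsilon$ and $\|b_t\|\le\varepsilon$ for $t\ge n$. The weights in Eq. (6) lie in $[0,\varepsilon]$ and sum to at most one, so

$$a_T\le(MP_{n,T}+\varepsilon)^2+M^2\varepsilon.$$

Since $\sum_t\eta_t=\infty$, we have $P_{n,T}\to0$. Let $T\to\infty$ and then $\varepsilon\to0$.

*Part (b).* Here $1-\eta_k=(k-3)/(k+1)$. For $3\le t<T$, the products telescope to

$$P_{3,T}=0,\qquad w_{t,T}=\frac{4t(t-1)(t-2)}{T(T-1)(T-2)(T-3)}\le\frac{4t}{T(T-1)}\le\frac4T. \tag{8}$$

Eqs. (5) and (6) with $n=3$ give

$$a_T\le\Big(\frac4T\sum_{t<T}\|b_t\|\Big)^2+\frac{4M^2}T=O(1/T).$$

*Part (c).* Choose $n$ with $\eta_t\le1$ and $\sigma_t\ge\sigma$ for $t\ge n$. The $T-n$ weights in Eq. (6) sum to $1-P_{n,T}\ge\eta_n$. By Cauchy–Schwarz, $a_T\ge\sigma^2\eta_n^2/(T-n)$. ∎

This completes the proof of the theorem of [1].

### A.4 Proof of Theorem 2

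Lemma 1 does not use stationarity, so (a) holds. Since $\Pi$ is convex, optimality in Eq. (2) gives

$$\langle\nu_t,\pi-\pi_{t+1}\rangle\ge0\qquad\text{for all }\pi\in\Pi. \tag{9}$$

Taking $\pi=\pi_t$ and using strong convexity, we obtain $\omega\|\pi_{t+1}-\pi_t\|^2\le\eta_t\langle g_t-y_t,\pi_{t+1}-\pi_t\rangle$. Therefore

$$\|\pi_{t+1}-\pi_t\|\le M\eta_t/\omega. \tag{10}$$

*Sufficiency and part (b).* Expand the divergences, then apply Eq. (9) at $\pi_*$ and Eq. (10):

$$\begin{aligned}
D(\pi_*\|\pi_{t+1})-D(\pi_*\|\pi_t)&=\langle y_{t+1}-y_t,\pi_{t+1}-\pi_*\rangle-D(\pi_{t+1}\|\pi_t)\\
&\le\eta_t\langle g_t-y_t,\pi_t-\pi_*\rangle+M^2\eta_t^2/\omega.
\end{aligned}$$

Given $\mathcal F_t$, the last inner product has mean

$$\langle b_t,\pi_t-\pi_*\rangle-D(\pi_t\|\pi_*)-D(\pi_*\|\pi_t)\le\frac{\|b_t\|^2}{2\omega}-D(\pi_*\|\pi_t).$$

Put $A_t=\mathbb ED(\pi_*\|\pi_t)\asymp R_t$ and $\delta_t=(\|b_t\|^2/2+M^2\eta_t)/\omega$. Then $A_{t+1}\le(1-\eta_t)A_t+\eta_t\delta_t$. If $\eta_t\le1$ for $t\ge n$, it follows that

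$$A_T\le P_{n,T}A_n+\sum_{t=n}^{T-1}w_{t,T}\delta_t.$$

Under Eq. (1), this gives $\limsup_TA_T\le\sup_{t\ge n}\delta_t$, which tends to zero as $n\to\infty$. In case (b) we have $\delta_t=O(1/t)$, and Eq. (8) gives $A_T=O(1/T)$.

*Necessity.* Project all gradients onto the linear space parallel to the affine hull of $\Pi$. For policies in that hull, this preserves the divergences, (A4), and Eqs. (3), (9) and (10). Thus Lemma 1 still applies. Interiors and balls below are relative to the hull.

Suppose $R_t\to0$. Then $e_t:=y_t-y_*\to0$ and $\pi_t\to\pi_*$ in $L^2$. Since $b_t=0$,

$$\nu_t=e_{t+1}-(1-\eta_t)e_t-\eta_t\xi_t,\qquad\text{and}\qquad\mathbb E\|\xi_t\|\ge\sigma^2/M\quad\text{for large }t.$$

Choose a closed ball in $\Pi$ with center $p$ and radius $r>0$. Applying Eq. (9) over this ball gives

$$r\|\nu_t\|\le\langle\nu_t,p-\pi_{t+1}\rangle. \tag{11}$$

Put $\theta_t=\eta_t/(1+\eta_t)$, so that $\nu_t/(1+\eta_t)=-\theta_t\xi_t+o(1)$ in $L^2$. Divide Eq. (11) by $1+\eta_t$ and take expectations:

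$$r\theta_t\mathbb E\|\xi_t\|\le-\theta_t\mathbb E\langle\xi_t,p-\pi_*\rangle+o(1)=o(1).$$

Hence $\eta_t\to0$.

Now suppose $\sum_t\eta_t<\infty$. By Eq. (10), almost surely $\|\pi_t-\pi_*\|\le(M/\omega)\sum_{k\ge t}\eta_k$. The interior of $\Pi$ is dense in $\Pi$, and the unit sphere is totally bounded. We can therefore choose finitely many interior points $p_j\ne\pi_*$ such that, for every $\pi\in\Pi\setminus\{\pi_*\}$, the unit vector along $\pi-\pi_*$ is within $\omega/(2L)$ of some

$$u_j=\frac{p_j-\pi_*}{\|p_j-\pi_*\|}.$$

There is a deterministic $n$ such that, for all $t\ge n$ and all $j$, we have $\eta_t<1$ and $\pi_{t+1}+p_j-\pi_*\in\Pi$. Eq. (9) then gives $\langle\nu_t,u_j\rangle\ge0$, so

$$\mathbb E[\langle e_{t+1},u_j\rangle\mid\mathcal F_t]\ge(1-\eta_t)\langle e_t,u_j\rangle.$$

Iterating yields $\mathbb E[\langle e_T,u_j\rangle\mid\mathcal F_t]\ge P_{t,T}\langle e_t,u_j\rangle$. As $T\to\infty$, the left side tends to zero and $P_{t,T}$ has a positive limit. Thus $\langle e_t,u_j\rangle\le0$ for every $j$, almost surely.

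If $v=\pi_t-\pi_*$ were nonzero, the $u_j$ nearest to $v/\|v\|$ would satisfy

$$\langle e_t,u_j\rangle\ge\omega\|v\|-\frac{\omega}{2L}\,L\|v\|>0.$$

So $\pi_t=\pi_*$ almost surely for all $t\ge n$, and $\nu_t=-\eta_t\xi_t$. Taking expectations in Eq. (11) gives $\mathbb E\|\xi_t\|=0$, a contradiction. Hence $\sum_t\eta_t=\infty$. ∎

## Appendix B: Why a Sampling Hypothesis Is Needed

Take one state, two actions, $\Pi=\Delta_{\mathcal A}$ and $\Omega=\frac12\|\cdot\|^2$. Describe a policy by $x\in[-\frac12,\frac12]$, its probability of the first action minus $\frac12$. The divergence is then $(x-x')^2$. Let $x_1=0$ and $\eta_t=4/(t+1)$, and let $\zeta_t$ be independent fair signs.

In both examples below, the updates are stationary, (A1)–(A3) hold, and the limiting mean of the estimates is $x_*=0$.

**Dependent estimates.** Let $\bar x_t=\zeta_1/8$ for every $t$. Since $\eta_3=1$, we have $x_T=\zeta_1/8$ for all $T\ge4$. Thus $R_T$ does not tend to zero, although Eq. (1) holds.

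**Slow drift.** Let $\bar x_t=(\zeta_t+t^{-1/4})/16$, so that (A4) holds. Eqs. (5) and (8) give $\mathbb Ex_T\ge T^{-1/4}/16$ for $T\ge4$. Hence $R_T$ is at least of order $T^{-1/2}$, and the condition on $b_t$ in part (b) cannot be omitted.
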